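# The Value of Faster Servers in Multiclass Queues with Time-Varying Arrival Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider admission control for a queue with $N$ identical servers and no buffer, in which each class of task has its own price distribution, service rate and time-varying arrival rate. We ask how much the optimal reward can grow when the servers become $s$ times faster. In a stationary queue, the long-run reward grows by at most a factor of $s$. We show that with time-varying arrivals and $K$ service rates, the worst-case factor is asymptotic to $(sK)^{1-1/s}$, so any speed-up can be worth an unbounded factor. For one server, and in the limit of many servers, the factor is exactly the value of an optimal stopping problem with $K$ independent offers. For every other $N$ it is within $s$ of that value. Moreover, we prove that the worst-case elasticity of the optimal reward with respect to speed is $\Theta(\log (K+1))$, uniformly in $N$. This yields a state abstraction whose reward guarantee does not depend on the horizon, the arrival rates, the prices or the number of classes.

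## 1 Introduction

A service system that receives more work than it can process must choose which tasks to accept. Rigter et al. (2022) study this problem for a team that reviews suspicious financial transactions. Their model combines two features: different classes of task are processed at different rates, and the rate at which each class arrives changes during the day.

Suppose that a new tool halves every processing time. How much more can the team earn? One would expect at most twice as much. This is true of the long-run reward when arrival rates are constant, and it is also true if we double the number of servers instead. We show that it fails by an unbounded factor when the two features above are combined.

The question also matters for computation. The state space grows quickly with the number of classes, and a simple way to reduce it is to treat similar service rates as equal. To bound the resulting loss, we need to know how strongly the optimal reward depends on those rates.

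Our main contributions are: 1) determining the worst-case gain from speed, exactly for one server and in the many-server limit, and up to an additive $s$ otherwise, 2) matching bounds for small changes in speed and for service rates in a bounded range, and 3) a state abstraction with a reward guarantee in terms of its size.

## 2 Related Work

Rigter et al. (2022) introduce the model, show that the optimal policy is given by critical prices, and evaluate abstractions based on clustering. They leave open reward bounds in terms of the size of the abstract state space. We prove such a bound for a different, explicit abstraction.

Çil, Örmeci, and Karaesmen (2009) study the direction in which optimal queueing policies move when parameters change. Dimitrakopoulos and Burnetas (2012) study the value of adjustable speed in a single-server queue, and Hassin, Shaki, and Yovel (2015) study how to divide service capacity in a loss system. These models are stationary. Akchen, Bozkurt, and Lin (2026) round service rates to a geometric grid in a service recommendation problem, and use a coupling to bound the relative loss by the grid step. Our lower bound shows that in the present model, the effect of rounding on the optimal value cannot be bounded in terms of the grid step alone.

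General error bounds for Markov decision processes are additive, and grow with the effective horizon (Kearns and Singh 2002; Abel, Hershkowitz, and Littman 2016) or with the number of states (Solan 2003). Here the number of states is $\binom{N+K}{K}$. In contrast, our bound for small changes in speed is multiplicative, logarithmic in $K$, and independent of $N$ and the horizon.

We use several known tools. The recursion in our answer is the classical one for optimal stopping (Moser 1956; Derman, Lieberman, and Ross 1972), whose asymptotics were studied by Kennedy and Kertz (1991). We turn acceptance probabilities into policies by attenuation (Alaei 2014), as Dickerson et al. (2018) do for reusable resources. For large $N$ we use a static policy, in the spirit of Levi and Radovanović (2010). One comparison of value functions uses event-based dynamic programming (Lippman 1975; Koole 2007).

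## 3 Problem Formulation

**Problem 1** (Admission control at speed $s$). There are $N$ servers, all free at time $0$, and finitely many task classes. Class $k$ arrives on $[0,t_H]$ as an independent Poisson process with Lipschitz rate $\Lambda_k(t)$. Its prices are independent and non-negative, with distribution $F_k$ of finite mean. Its processing times are independent and exponential with rate $s\mu_k>0$. The decision-maker sees the class and price of an arrival and must accept or reject it at once. Acceptance requires a free server. Accepting a task of class $k$ and price $p$ at time $t$ earns the reward
$$p\cdot b\big(s\mu_k(t_H-t)\big).$$
We write $J(s)$ for the optimal expected total reward. Policies may be randomised and may depend on the history.

We consider two choices of $b$. Under *payment on completion*, $b(x)=1-e^{-x}$, so a task pays only if it finishes before the horizon. This is the problem of Rigter et al. (2022). Under *payment on admission*, $b(x)=1$. All results hold for both.

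**Problem 2** (Value of speed). For $s>1$, find
$$\Gamma(N,K,s)=\sup J(s)/J(1),$$
where the supremum is over instances with $N$ servers, at most $K$ distinct service rates, and $J(1)>0$.

The two comparisons in the introduction are easy to verify. With constant arrival rates, a change of time unit turns speed $s$ into speed $1$ with arrival rates $\Lambda_k/s$. Fewer arrivals cannot help, so the long-run reward rate grows by at most a factor of $s$. With $mN$ servers, some group of $N$ servers earns at least a fraction $1/m$ of the reward. It can earn the same amount alone by simulating the others.

## 4 Worst-Case Gain from Speed

### An Optimal Stopping Recursion

Fix $s>1$ and define
$$\Psi(v)=e^{(s-1)v}\,\frac{b(sv)}{b(v)}=\begin{cases}\dfrac{e^{sv}-1}{e^{v}-1}&\text{for payment on completion,}\\[2mm] e^{(s-1)v}&\text{for payment on admission.}\end{cases}$$
By continuity, $\Psi(0)=s$ in the first case and $\Psi(0)=1$ in the second. Let $Y=\Psi(A)$, where $A$ is exponential with rate $s$. Let $\phi(y)=\mathbb E(Y-y)^+$ be its mean shortage function, and set
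$$G_0=0,\qquad G_k=G_{k-1}+\phi(G_{k-1})=\mathbb E\max\{Y,G_{k-1}\}.\tag{1}$$
Thus $G_K$ is the optimal reward when $K$ independent copies of $Y$ are offered in turn and one may be accepted. Our main result identifies this number with the value of speed. All propositions are proved after the references.

**Proposition 1** (Value of speed). *For all $N,K\ge1$ and $s>1$,*
$$G_K\le\Gamma(N,K,s)\le G_K+\Psi(0)\Big(1-\frac1N\Big).$$
*For $N\ge2$ we also have $\Gamma(N,K,s)\le(1-N^{-1/3})^{-2}G_K$. In particular,*
$$\Gamma(1,K,s)=\lim_{N\to\infty}\Gamma(N,K,s)=G_K.$$
*The lower bound holds with exactly $K$ classes, a common exponential price distribution, and non-decreasing arrival rates.*

**Proposition 2** (Growth). *We have $G_K\ge(1+sK)^{1-1/s}$. For fixed $s$, uniformly in $N$,*
$$\Gamma(N,K,s)\sim(sK)^{1-1/s}\qquad\text{as }K\to\infty.$$

Doubling the speed can therefore multiply the reward by about $\sqrt{2K}$. For $s=2$ and payment on admission, Eq. 1 gives $G_1=2$ and $G_{k+1}=G_k+1/G_k$. Payment on completion adds exactly one to each value.

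| $G_K$ for $s=2$ | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K=5$ |
|---|---|---|---|---|---|
| Payment on admission | 2 | 2.5 | 2.9 | 3.245 | 3.553 |
| Payment on completion | 3 | 3.5 | 3.9 | 4.245 | 4.553 |

The intuition is as follows. Price each task so that its reward at speed $1$ equals the probability that it is unfinished at the horizon. A server has at most one unfinished task, so it earns at most $1$ under any policy. At speed $s$, the same task earns $\Psi$ times its probability of being unfinished. A fast server can work on the slowest class first. If it becomes free in time, it can try again with a much faster class, and so on. Each service rate supplies one offer in the stopping problem.

### Small Changes in Speed

For $1<N<\infty$, the upper bounds in Proposition 1 do not tend to $1$ as $s\to1$. This regime requires a separate argument, which works directly with the optimal value function.

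**Proposition 3** (Elasticity). *For all $N,K\ge1$ and $s>1$,*
$$\Gamma(N,K,s)\le s^{\,6\ln(K+1)+10}.$$
*Consequently, for $1<s\le2$,*
$$\tfrac12(s-1)\ln(K+1)\le\ln\Gamma(N,K,s)\le21(s-1)\ln(K+1).$$

Thus a relative change $\delta$ in speed has a negligible effect on every instance if and only if $\delta\ln(K+1)\to0$, whatever the number of servers.

### Service Rates in a Bounded Range

The lower bound in Proposition 1 uses widely separated service rates. The next result shows how much separation a large gain requires.

**Proposition 4** (Bounded range). *Fix $s>1$. Consider instances with $N$ servers, any number of classes, and $\max_k\mu_k/\min_k\mu_k\le\kappa$. As $\kappa\to\infty$, the supremum of $J(s)/J(1)$ is*
$$\Theta\big((\ln\kappa\cdot\ln\ln\kappa)^{1-1/s}\big),$$
*with constants that depend only on $s$.*

## 5 Guarantees for State Abstraction

We now apply these bounds to reduce the state space. Partition the classes into $d$ groups so that service rates within a group differ by a factor of at most $s$. Let $\mathbf n$ count the tasks of each class in service, and let the abstract state $\psi(\mathbf n)$ count the tasks of each group.

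**Algorithm 1** (Admission control with rounded service rates)

1. Replace each service rate by the smallest rate in its group.
2. Solve the rounded problem. Its value function depends on $\mathbf n$ only through $\psi(\mathbf n)$, which takes $\binom{N+d}{d}$ values.
3. In the original system, accept a task exactly when the optimal policy of the rounded problem would accept it.

**Proposition 5** (Reward guarantee). *Algorithm 1 earns at least a fraction $1/\Gamma(N,d,s)$ of the optimal reward. If all service rates lie within a factor $\kappa$, then $d$ geometrically spaced groups give a fraction of at least*
$$\kappa^{-(6\ln(d+1)+10)/d}.$$

A fraction $1-\varepsilon$ is therefore obtained with $d=O(x\ln x)$ groups, where $x=2+\varepsilon^{-1}\ln\kappa$. This argument needs an elasticity that is sublinear in the number of rates. A linear bound would leave an exponent that does not tend to zero as $d$ grows.

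## 6 Conclusion

We have shown that multiple service rates and time-varying arrivals together can make speed far more valuable than it is in a stationary queue. The worst case is described by an optimal stopping recursion. The sensitivity to small changes is nevertheless only logarithmic in the number of rates, which is enough to justify rounding them. We have not determined whether $\Gamma(N,K,s)$ equals $G_K$ for $1<N<\infty$. Future work also includes non-exponential processing times, and bounds that use a limit on how quickly arrival rates change.

## Notation for the Proofs

For the upper bounds, we merge classes with equal service rates, so that there are $K$ classes. A merged class has a time-dependent price distribution $F_{k,t}$, which all of the arguments allow.

Consider service rates $\nu_k$. Let $V(\mathbf n,t)$ be the optimal reward from time $t$ when $\mathbf n$ is in service and no arrival is pending. Let $|\mathbf n|=\sum_kn_k$, let $\mathbf e_k$ be a unit vector, and define
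$$D_k(\mathbf n,t)=V(\mathbf n-\mathbf e_k,t)-V(\mathbf n,t)\qquad(n_k\ge1),$$
$$H_k(c,t)=\Lambda_k(t)\int\big(p\,b(\nu_k(t_H-t))-c\big)^+\,dF_{k,t}(p).$$
The Bellman equation is $V(\cdot,t_H)=0$ and
$$-\partial_tV(\mathbf n,t)=a(\mathbf n,t)+\sum_kn_k\nu_kD_k(\mathbf n,t),\tag{2}$$
where
$$a(\mathbf n,t)=\mathbf 1\{|\mathbf n|<N\}\sum_kH_k\big(D_k(\mathbf n+\mathbf e_k,t),t\big).$$
The right side of Eq. 2 is continuous in $t$ and Lipschitz in $V$, so there is a unique $C^1$ solution. By Dynkin's formula, this solution is the optimal value, and it is optimal to accept when a server is free and the reward is at least $D_k(\mathbf n+\mathbf e_k,t)$. We always use this optimal policy. We have $D_k\ge0$, because a policy can pretend that a free server is busy.

## Proof of Proposition 1

### Upper Bound

Call a finite measure $\theta$ on $[0,\infty)$ a *cover* if
$$\int_{[0,\tau]}e^{s\mu_kw}\,\theta(dw)\ge\Psi(\mu_k\tau)\qquad\text{for all }k\text{ and }\tau\ge0.\tag{3}$$
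Taking $\tau=0$ gives $\theta(\{0\})\ge\Psi(0)$. A cover bounds the load of the slow system by a weighted sum of past loads of the fast system. The upper bounds follow from the next two lemmas.

**Lemma 1.** *If there is a cover of total mass $G$, then $J(s)\le\big(G+\Psi(0)(1-1/N)\big)J(1)$. For $N\ge2$, also $J(s)\le(1-N^{-1/3})^{-2}G\,J(1)$.*

*Proof*: Let $x_k(t,p)$ be the probability that the optimal policy at speed $s$ is, at time $t$, in a state where it would accept class $k$ at price $p$. Since arrivals are Poisson, class $k$ is accepted at mean rate $\lambda_k(t)=\Lambda_k(t)\int x_k(t,p)\,dF_{k,t}(p)$. The expected number of busy servers is
$$y(t)=\sum_k\int_0^t\lambda_k(v)e^{-s\mu_k(t-v)}\,dv.$$
Acceptance requires a free server, so $x_k(t,p)\le N-y(t)$.

Let $\beta(v)=b(sv)/b(v)$. This function is non-increasing. For payment on completion, this holds because $\beta(v)$ is the slope of the chord of the convex function $q\mapsto q^s$ between $e^{-v}$ and $1$. Write $\beta_k(t)=\beta(\mu_k(t_H-t))\le\Psi(0)$. A policy at speed $1$ that accepts each arrival with overall probability $\beta_kx_k/\gamma$ earns exactly $J(s)/\gamma$. To construct one, define
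$$z(t)=\sum_k\int_0^t\lambda_k(v)\beta_k(v)e^{-\mu_k(t-v)}\,dv.$$
For $v\le t\le t_H$, the monotonicity of $\beta$ and Eq. 3 give
$$\beta_k(v)e^{-\mu_k(t-v)}\le\Psi(\mu_k(t-v))e^{-s\mu_k(t-v)}\le\int_{[0,t-v]}e^{-s\mu_k(t-w-v)}\,\theta(dw).$$
Exchanging the integrals yields
$$z(t)\le\int_{[0,t]}y(t-w)\,\theta(dw)\le NG-\Psi(0)\big(N-y(t)\big).\tag{4}$$

Set $\gamma=G+\Psi(0)(1-1/N)$ and $\alpha(t)=1-z(t)/(N\gamma)$. By Eq. 4, for every $k$ and $p$,
$$\gamma\alpha(t)\ge\Psi(0)\Big(1-\frac1N+\frac{x_k(t,p)}N\Big)\ge\beta_k(t)x_k(t,p).$$
At speed $1$, send each arrival to a uniformly random server. If that server is free, accept with probability $\beta_kx_k/(\gamma\alpha)\le1$, where $0/0=0$. The probability $\tilde\alpha(t)$ that a given server is free satisfies
$$\tilde\alpha(t)=1-\sum_k\int_0^t\frac{\lambda_k(v)\beta_k(v)}{N\gamma\alpha(v)}\,\tilde\alpha(v)\,e^{-\mu_k(t-v)}\,dv.$$
The fraction is at most $\Lambda_k(v)/N$, and $\alpha$ satisfies the same equation. Grönwall's inequality gives $\tilde\alpha=\alpha$. The overall acceptance probability is therefore $\beta_kx_k/\gamma$, which proves the first claim.

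For the second claim, let $\eta=N^{-1/3}$. Mark each arrival independently with probability $(1-\eta)\beta_kx_k/G\le1$, and accept a marked task whenever any server is free. The number of busy servers is at most the number in an infinite-server queue that accepts every marked task. That number is Poisson with mean $(1-\eta)z(t)/G\le(1-\eta)N$. By Chebyshev's inequality, all servers are busy with probability at most $1/(\eta^2N)=\eta$. The policy earns at least $(1-\eta)^2J(s)/G$. $\square$

**Lemma 2.** *Any $K$ service rates have a cover of mass at most $G_K$.*

*Proof*: Let $g(v)=e^{-sv}\Psi'(v)$. We first show that $g>0$ and that $\ln g(e^\xi)$ is concave in $\xi$. For payment on admission, $g(v)=(s-1)e^{-v}$ and both claims are clear.

For payment on completion, put $y=e^v-1$. Differentiation and Taylor's formula give
$$g(v)=\frac{(1+y)^{1-s}-1+(s-1)y}{y^2}=s(s-1)\int_0^1\frac{1-z}{(1+zy)^{s+1}}\,dz>0.$$
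Substituting $v=e^\xi$ and $z=e^\zeta$,
$$g(e^\xi)=s(s-1)\int_{-\infty}^0\frac{e^\zeta(1-e^\zeta)}{(1+e^{\zeta+\ell(\xi)})^{s+1}}\,d\zeta,\qquad\ell(\xi)=\ln\sum_{j\ge1}\frac{e^{j\xi}}{j!}.$$
The function $\ell$ is convex, $\ln(1+e^x)$ is convex and increasing, and $\ln(1-e^\zeta)$ is concave. Hence the integrand is log-concave in $(\zeta,\xi)$. Integrating a log-concave function over one variable gives a log-concave function (Prékopa 1973), which proves the claim.

Order the rates as $\mu_1>\dots>\mu_K$, and let $g_k(v)=\mu_kg(\mu_kv)$. The concavity just proved implies that
$$g_k/g_l\text{ is non-decreasing whenever }l<k.\tag{5}$$
Since $\Psi$ is increasing, we also have
$$\int_\tau^\infty g_k(v)\,dv=\int_{\mu_k\tau}^\infty\Pr(A>v)\Psi'(v)\,dv=\phi\big(\Psi(\mu_k\tau)\big).\tag{6}$$

We use measures $\theta$ with an atom $\Psi(0)$ at zero and a density $f$. For such a measure, Eq. 3 says that
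$$Z_k(\tau):=\int_0^\tau e^{s\mu_kv}\big(f(v)-g_k(v)\big)\,dv\ge0.$$
We proceed by induction. The density $f=g_1$ covers the first rate, with total mass $\Psi(0)+\phi(\Psi(0))=\mathbb EY=G_1$.

Suppose that $f$ covers the first $k-1$ rates with total mass at most $G_{k-1}$. If $Z_k\ge0$ everywhere, keep $f$. Otherwise, let $\tau^*=\inf\{\tau:Z_k(\tau)<0\}$, so that $Z_k(\tau^*)=0$.

We claim that $g_k\ge g_l$ on $(\tau^*,\infty)$ for every $l<k$. If this failed at $v_0>\tau^*$, then Eq. 5 would give $g_k\le g_l$ on $[0,v_0]$. With $c=s(\mu_l-\mu_k)>0$, integration by parts would then give, for all $\tau\le v_0$,
$$Z_k(\tau)\ge\int_0^\tau e^{-cv}\,dZ_l(v)=e^{-c\tau}Z_l(\tau)+c\int_0^\tau e^{-cv}Z_l(v)\,dv\ge0.$$
This contradicts the definition of $\tau^*$.

Now replace $f$ by $g_k$ on $(\tau^*,\infty)$. On that interval, the new $Z_k$ is zero and each new $Z_l$ with $l<k$ is non-decreasing. So the first $k$ rates are covered.

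Let $m=\theta([0,\tau^*])\le G_{k-1}$. The equality $Z_k(\tau^*)=0$ gives $\Psi(\mu_k\tau^*)\ge m$. By Eq. 6, the new total mass is
$$m+\phi\big(\Psi(\mu_k\tau^*)\big)\le m+\phi(m)=\mathbb E\max\{Y,m\}\le G_k.\qquad\square$$

### Lower Bound

A *schedule* is a finite list of entries $(k_i,\tau_i)$ with $\tau_1>\dots>\tau_m>0$. A single server at speed $s$, initially free, follows the schedule by starting a task of class $k_i$ at time $t_H-\tau_i$ if it is free then. The *worth* of the schedule is
$$W=\sum_i\Pr(\text{entry }i\text{ is started})\,e^{-s\mu_{k_i}\tau_i}\,\Psi(\mu_{k_i}\tau_i).\tag{7}$$
Equivalently, $W$ is the expectation of $\Psi(\mu_{k_i}\tau_i)$ for the entry in service at the horizon, counted as zero if there is none. The lower bound follows from the next two lemmas.

**Lemma 3.** *For every $N$ and every schedule of worth $W$, there is a sequence of instances with the same classes and service rates such that $\liminf J(s)/J(1)\ge W$. Each has a common exponential price distribution and non-decreasing arrival rates.*

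*Proof*: Take $t_H=\tau_1$. Let $q_k(t)$ be the value of $e^{-v}/b(v)$ at $v=\mu_k\max\{t_H-t,\tau_m\}$. It is positive, Lipschitz and non-decreasing in $t$. Let all prices be exponential with mean $\eta$, and let $\Lambda_k(t)=e^{q_k(t)/\eta}$.

At speed $1$, the reward of a task is at most
$$e^{-\mu_k(t_H-t)}+\big(p-q_k(t)\big)^+.$$
The expected sum of the first terms over accepted tasks is the expected number in service at $t_H$, which is at most $N$. The expected sum of the second terms over all arrivals is $K\eta t_H$. Hence $J(1)\le N+K\eta t_H$.

At speed $s$, let $t_i=t_H-\tau_i$. During $[t_i,t_i+\eta]$, give each server that was free at $t_i$ one task of class $k_i$ with price at least $q_{k_i}(t_i)-\sqrt\eta$, as such tasks arrive. Reject all other tasks. For small $\eta$, the number of suitable arrivals in this window is Poisson with mean at least $\eta e^{1/\sqrt\eta}$, which tends to infinity as $\eta\to0$.

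Processing times have continuous distributions, so for each server the probability of starting entry $i$ converges to that in Eq. 7. In the limit, the reward for this entry is at least
$$q_{k_i}(t_i)\,b(s\mu_{k_i}\tau_i)=e^{-s\mu_{k_i}\tau_i}\Psi(\mu_{k_i}\tau_i).$$
Thus $\liminf_{\eta\to0}J(s)\ge NW$. $\square$

**Lemma 4.** *For every $\varepsilon>0$, there is a schedule with $K$ classes and worth at least $G_K-\varepsilon$.*

*Proof*: Take a schedule of worth $W$ with first entry at $\tau_1$. For the empty schedule, take $W=\tau_1=0$. Fix a grid $v_1>\dots>v_r>0$. Add a class with a small rate $\mu$, and put entries for it at $v_1/\mu,\dots,v_r/\mu$ before the old entries.

Generate the completions of the new class by a Poisson clock of rate $s\mu$ on the whole time axis. Let its last ring before the horizon be at $t_H-A/\mu$, so that $A$ is exponential with rate $s$. There are two relevant cases.

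- If $A>v_r$, let $\underline A$ be the largest grid point below $A$. The entry at $\underline A/\mu$ is started and is still in service at the horizon.
- If $\mu\tau_1<A<v_r$, the server is free when the old schedule begins.

The new worth is therefore at least
$$\mathbb E\big[\Psi(\underline A)\mathbf 1\{A>v_r\}\big]+\Pr(\mu\tau_1<A<v_r)\,W.$$
Let $\mu\to0$. Then let the grid fill the interval $(v^*,\infty)$, where $v^*=\inf\{v\ge0:\Psi(v)\ge W\}$. By dominated convergence, the bound tends to $\mathbb E\max\{Y,W\}$. This is continuous and non-decreasing in $W$, so the claim follows from Eq. 1 by induction. $\square$

## Proof of Proposition 2

Let $c=s/(s-1)$. For payment on admission, $\Pr(Y>y)=y^{-c}$ and $\phi(y)=(s-1)y^{1-c}$ for $y\ge1$. Since $Y\ge1$, starting Eq. 1 from $1$ instead of $0$ does not change $G_1$. By convexity,
$$\big(y+\phi(y)\big)^c\ge y^c+cy^{c-1}\phi(y)=y^c+s.$$
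Hence $G_K^c\ge1+sK$. For payment on completion, $Y$ is pointwise larger, so the same bound holds.

In both cases $\Psi(v)\sim e^{(s-1)v}$ as $v\to\infty$, so $\phi(y)\sim(s-1)y^{1-c}$. As $G_k\to\infty$, this gives $G_{k+1}^c-G_k^c\to s$. Therefore $G_K\sim(sK)^{1/c}$. Proposition 1 gives $0\le\Gamma(N,K,s)-G_K\le s$, which completes the proof. $\square$

## Proof of Proposition 3

Fix a speed $\sigma$, and put $\nu_k=\sigma\mu_k$ and $J=J(\sigma)$. Let $\mathbf n_t$ be the state under the optimal policy, and let $R(I)$ be the reward of the tasks accepted during a time interval $I$. The main step is to show that
$$X:=\mathbb E\int_0^{t_H}\sum_k\nu_k\,n_{t,k}\,D_k(\mathbf n_t,t)\,dt\le\big(6\ln(K+1)+9\big)J.\tag{8}$$
We call $D_k(\mathbf n_t,t)$ the *cost* at time $t$ of a class $k$ task in service. A task that has left has cost zero. The cost of a server is that of its task, or zero if it is free. We first establish three bounds on costs.

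**Lemma 5.** *Suppose that a task is accepted at time $t_0$ with reward $r$. Given the history at $t_0$, its expected cost at any time $t\ge t_0$ is at most $r$.*

*Proof*: Let $k$ be its class and $\mathbf n$ the state just after acceptance. Starting from $\mathbf n-\mathbf e_k$, simulate the missing task and act as if it were present until time $t$. Then act optimally for the true state. This earns $V(\mathbf n,t_0)$ plus the expected cost in question. That cost is therefore at most $D_k(\mathbf n,t_0)$, which is at most $r$ by the acceptance rule. $\square$

**Lemma 6.** *For every class $k$, we have $\int_0^{t_H}\nu_k\max_{\mathbf n}D_k(\mathbf n,t)\,dt\le KJ$.*

*Proof*: Let $U_k(m,t)$ be the optimal value when only class $k$ arrives and $m$ of its tasks are in service. Put $C(m,t)=U_k(m-1,t)-U_k(m,t)$. We claim that
$$D_k(\mathbf n,t)\ge C(n_k,t),\qquad\text{and }C(m,t)\text{ is non-decreasing in }m.\tag{9}$$
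The second property is the classical concavity of the single-class value function. We verify both together.

A sufficiently small backward Euler step for Eq. 2 is a mixture of the identity and the following operators.

- An arrival of class $j$ with reward $r$ replaces $V(\mathbf n)$ by $\max\{V(\mathbf n),\,r+V(\mathbf n+\mathbf e_j)\}$ if $|\mathbf n|<N$.
- A potential departure of class $j$, which has rate $N\nu_j$, replaces $V(\mathbf n)$ by $V(\mathbf n)+\frac{n_j}{N}D_j(\mathbf n)$.

The step for $U_k$ is the same mixture, with operators of other classes replaced by the identity. Eq. 9 holds at $t_H$ and is preserved by mixtures and limits, so it suffices to check each operator. We omit $t$, and set $D_k$ and $C$ to $+\infty$ on states with more than $N$ tasks.

*Arrival of class $k$.* The new difference is $\max\{D_k(\mathbf n),r\}-(r-D_k(\mathbf n+\mathbf e_k))^+$. This is non-decreasing in both old differences, and the same formula holds for $C$. The new $C(m)$ is the projection of $r$ onto $[C(m),C(m+1)]$, so it is non-decreasing in $m$.

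*Departure of class $k$.* The new difference is $\frac{n_k-1}ND_k(\mathbf n-\mathbf e_k)+\frac{N-n_k}ND_k(\mathbf n)$, and the same formula holds for $C$. The new value of $C(m+1)-C(m)$ is
$$\tfrac{m-1}N\big(C(m)-C(m-1)\big)+\tfrac{N-m-1}N\big(C(m+1)-C(m)\big)\ge0.$$

*Events of class $j\ne k$.* After an arrival, the new difference is at least $\min\{D_k(\mathbf n),D_k(\mathbf n+\mathbf e_j)\}$, since state $\mathbf n-\mathbf e_k$ can copy the decision made in $\mathbf n$. After a departure, it is a convex combination of $D_k(\mathbf n)$ and $D_k(\mathbf n-\mathbf e_j)$. All of these are at least $C(n_k)$.

This proves Eq. 9. Since $H_k$ is non-increasing in its first argument, $H_k(D_k(\mathbf n+\mathbf e_k,t),t)\le H_k(C(1,t),t)=-\partial_tU_k(0,t)$. Applying this to every class gives
$$0\le a(\mathbf n,t)\le\bar a(t):=-\sum_j\partial_tU_j(0,t),\qquad\int_0^{t_H}\bar a(t)\,dt=\sum_jU_j(0,0)\le KJ.$$

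By Eq. 2, $V(\mathbf n,t)$ is the expected integral of $a$ over $[t,t_H]$ along the process that starts at $\mathbf n$ and accepts nothing. Couple these processes from $\mathbf n-\mathbf e_k$ and $\mathbf n$. They agree once the extra task leaves, so
$$D_k(\mathbf n,t)\le\int_t^{t_H}e^{-\nu_k(v-t)}\,\bar a(v)\,dv.$$
Multiplying by $\nu_k$ and integrating over $t$ proves the lemma. $\square$

Let $\mathcal R_k(\mathbf n,t)$ be the expectation of $\int_{(t,t_H]}e^{-\nu_k(v-t)}R(dv)$ when the optimal policy starts from $(\mathbf n,t)$.

**Lemma 7.** *Suppose that in state $\mathbf n$ a server holds a task of class $k$, and let $\mathcal S$ be any set of other servers. Then*
$$|\mathcal S|\,D_k(\mathbf n,t)\le\sum_{j\in\mathcal S}(\text{cost of server }j)+\mathcal R_k(\mathbf n-\mathbf e_k,t).$$

*Proof*: Call the first server $i$. Consider a reference run of the optimal policy from the state in which $i$ is emptied. Let $\rho_j$ be the part of $\mathcal R_k(\mathbf n-\mathbf e_k,t)$ earned by server $j$ in this run.

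Now empty $j$ instead of $i$, and exchange their labels. The result is the initial state of the reference run, except that server $j$ holds a task of class $k$. Simulate the reference run, but reject the tasks assigned to $j$ until this task leaves. Its departure time is independent of the run and has rate $\nu_k$, so the expected reward lost is $\rho_j$. Hence
$$V(\mathbf n,t)+(\text{cost of server }j)\ge V(\mathbf n-\mathbf e_k,t)-\rho_j.$$
Summing over $j\in\mathcal S$ proves the lemma. $\square$

### Bound on the Total Cost

Let $B=K+1$ and $u=\lceil3\ln B\rceil$. Call a task of class $k$ *young* until it has been in service for time $(u+1)/\nu_k$, and *old* afterwards. By Lemma 5, a task with reward $r$ contributes at most $(u+1)r$ to $X$ in expectation while it is young. Young tasks therefore contribute at most $(u+1)J$ in total.

We show that the old tasks of each class contribute at most $(u+6)J/K$. Fix $k$, and choose the unit of time so that $\nu_k=1$. For each integer $i$ with $u\le i\le t_H$, consider the block $I_i=[i,i+1)\cap[0,t_H]$.

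Let $M$ be the number of class $k$ tasks in service at time $i-u$. Let $S(t)$ be the number of these still in service at time $t$, and put $S=S(i)$. Every class $k$ task that is old during $I_i$ is among them, and none is old before time $u$. It suffices to bound the sum over $i$ of
$$\mathbb E\int_{I_i}S(t)\,D_k(\mathbf n_t,t)\,dt.\tag{10}$$

*Case where $S>M/B$.* Given $M$, the variable $S$ is binomial with success probability $q=e^{-u}\le B^{-3}$. Since $(e-1)q\le1/(2B)$,
$$\mathbb E\big[S\,\mathbf 1\{S>M/B\}\mid M\big]\le\mathbb E\big[Se^{S-M/B}\mid M\big]=eqM\big(1+(e-1)q\big)^{M-1}e^{-M/B}\le eqMe^{-M/(2B)}\le2qB.$$
Bound $D_k(\mathbf n_t,t)$ by its maximum over states, which is deterministic. By Lemma 6, this case contributes at most $2qBKJ\le2J/K$ over all blocks.

*Case where $1\le S\le M/B$.* Here $M-S\ge KS$. Let $\mathcal S$ be the set of $M-S$ servers whose class $k$ task from time $i-u$ has left by time $i$. At a time $t\in I_i$, each of them is free or holds a task accepted after $i-u$. Lemma 7 gives
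$$S(t)D_k(\mathbf n_t,t)\le\frac1K\sum_{\substack{\text{tasks accepted}\\\text{in }(i-u,\,t]}}(\text{cost at }t)+\frac{S(t)}{KS}\,\mathcal R_k(\mathbf n_t-\mathbf e_k,t).\tag{11}$$

By Lemma 5, the first term contributes at most $\mathbb E R((i-u,i+1])/K$ to Eq. 10. Each time belongs to at most $u+1$ of these intervals, so the total over all blocks is at most $(u+1)J/K$.

For the second term, note that $M$ and $S$ are known at time $i$. The $S$ surviving tasks leave at total rate $S(t)$, and each such departure removes $\mathbf e_k$ from the state. By the compensation formula and the strong Markov property, the contribution of this term to Eq. 10 equals
$$\mathbb E\Bigg[\frac{\mathbf 1\{1\le S\le M/B\}}{KS}\sum_{T}\int_{(T,t_H]}e^{-(v-T)}R(dv)\Bigg],$$
where $T$ ranges over their departure times in $I_i$. There are at most $S$ such times, so this is at most
$$\frac1K\,\mathbb E\int_{(i,t_H]}\min\{1,e^{-(v-i-1)}\}\,R(dv).$$
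For each $v$, these weights sum over integers $i<v$ to at most $1+1/(1-e^{-1})<3$. The total over all blocks is at most $3J/K$.

The case $S=0$ contributes nothing. Old tasks of class $k$ therefore contribute at most $(u+6)J/K$. Summing over classes and adding the young tasks gives $X\le(2u+7)J$. Since $u\le3\ln B+1$, Eq. 8 follows.

### Integration over Speed

Use the optimal acceptance rule for speed $\sigma$ in the system with speed $(1-\delta)\sigma$. First count rewards as they are defined at speed $\sigma$. By Eq. 2 and Dynkin's formula, their expected total is $J-\delta X_\delta$, where $X_\delta$ is the expectation of the integral in Eq. 8 under the slower dynamics. The state space is finite and the transition rates are bounded, so $X_\delta\to X$ as $\delta\to0$.

Since $b((1-\delta)x)\ge(1-\delta)b(x)$, it follows that
$$J\big((1-\delta)\sigma\big)\ge(1-\delta)\big(J(\sigma)-\delta X_\delta\big).$$
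The right side of Eq. 2 is locally Lipschitz in $\sigma$, so $J(\sigma)$ is locally Lipschitz as well. Wherever it is differentiable,
$$\sigma J'(\sigma)\le J(\sigma)+X\le\big(6\ln(K+1)+10\big)J(\sigma).$$
Integrating from $1$ to $s$ proves the first claim.

The second claim follows from Propositions 1 and 2, using $1-1/s\ge(s-1)/2$ for $1<s\le2$, $\ln s\le s-1$, and $6+10/\ln2<21$. $\square$

## Proof of Proposition 4

Let $L=\ln\kappa\cdot\ln\ln\kappa$ and $u=(\ln L)/s$. Take $\kappa$ large enough that $u\ge3$. All constants depend only on $s$.

### Upper Bound

Choose the unit of time so that all rates lie in $[1,\kappa]$. Define
$$f(v)=(s-1)\sup\{\mu e^{-\mu v}:1\le\mu\le\kappa,\ \mu v\ge u\},$$
where the supremum of the empty set is zero. For every $\mu\in[1,\kappa]$ and $\tau\ge0$,
$$e^{(s-1)u}+\int_0^\tau e^{s\mu v}f(v)\,dv\ge e^{(s-1)\mu\tau}\ge\frac{\Psi(\mu\tau)}{\Psi(0)}.$$
The first inequality is immediate if $\mu\tau\le u$. Otherwise it follows from $f(v)\ge(s-1)\mu e^{-\mu v}$ on $[u/\mu,\tau]$. So the measure with atom $\Psi(0)e^{(s-1)u}$ at zero and density $\Psi(0)f$ is a cover.

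The function $xe^{-x}$ decreases for $x\ge1$. Hence $f$ is zero below $u/\kappa$, is at most $(s-1)ue^{-u}/v$ on $[u/\kappa,u]$, and equals $(s-1)e^{-v}$ above $u$. The cover has mass at most
$$\Psi(0)\Big(e^{(s-1)u}+(s-1)e^{-u}(1+u\ln\kappa)\Big)=O(L^{1-1/s}),$$
because $u\ln\kappa\sim L/s$. Lemma 1 gives the upper bound.

### Lower Bound

Take $K=\lfloor u\ln\kappa\rfloor\sim L/s$ classes with rates $\mu_k=e^{k/u}$. These rates lie within a factor $\kappa$. Consider the schedule with entries $(k,u/\mu_k)$ for $k=1,\dots,K$. A task started at entry $k$ is still in service at entry $k+m$ with probability
$$\pi_m=\exp\big(-su(1-e^{-m/u})\big).$$
This is at most $e^{-m/2}$ for $m\le u$, at most $e^{-u/2}$ for $u<m\le u\ln u$, and at most $e^s/L$ for $m>u\ln u$. Thus $\sum_{m=1}^K\pi_m\le c$ for a constant $c\ge1$.

Keep each entry independently with probability $1/(2c)$. By a union bound, the server is free at each entry with probability at least $1/2$, independently of whether that entry is kept. Each entry is therefore started with probability at least $1/(4c)$. Its weight in Eq. 7 is $e^{-su}\Psi(u)\ge e^{-u}$. Some choice of entries has worth at least
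$$\frac{Ke^{-u}}{4c}=\Omega(L^{1-1/s}).$$
Lemma 3 gives the lower bound. $\square$

## Proof of Proposition 5

Let $\widehat V$ and $\widehat J$ refer to the rounded instance. Apply Dynkin's formula to $\widehat V(\psi(\mathbf n_t),t)$ while Algorithm 1 runs in the original system. The arrival terms are those of Eq. 2 for the rounded instance. The departure terms are at least as large, because the true service rates are higher and removing a task cannot decrease $\widehat V$. The true rewards are also at least the rounded rewards, because $b$ is non-decreasing. Hence Algorithm 1 earns at least $\widehat J(1)$.

The same argument, without grouping, shows that raising service rates never lowers the optimal reward. Each true rate is at most $s$ times its rounded rate, and the rounded instance has at most $d$ distinct rates. Therefore
$$J(1)\le\widehat J(s)\le\Gamma(N,d,s)\,\widehat J(1).$$
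For $\kappa>1$, dividing the range of rates into $d$ intervals of ratio $s=\kappa^{1/d}$ and applying Proposition 3 gives the second claim. For $\kappa=1$, rounding changes nothing. $\square$
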